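\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{float}
\usepackage{algorithm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bal}{\bm{\alpha}}
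\newcommand{\bga}{\bm{\gamma}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\hj}{\widehat{\bm{j}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gph}{gph}

\title{The Price of Metric Adaptation in Progressive Hedging \\ for Multistage Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The speed of the progressive hedging algorithm (PHA) depends strongly on its metric, and variable-metric implementations try to find a good metric during the run. We determine what such adaptation can guarantee under metric subregularity. Suppose that a $T$-stage monotone stochastic variational inequality satisfies a global error bound with modulus $\kappa$ in an unknown stage-wise metric whose coefficients lie in $[1/\Lambda,\Lambda]$. With this metric, accuracy $\epsilon$ costs $\mathcal{O}(\kappa\log(1/\epsilon))$ rounds of scenario subproblems. We prove that without it the worst-case cost is $\Theta(\kappa\Lambda\log(1/\epsilon))$ whenever $\Lambda$ is large, $\epsilon\leq1/\Lambda$, and $\Lambda\log(1/\epsilon)\leq1.8^{T}$. In this range it is optimal never to change the metric. The lower bound holds for convex programs with two scenarios and for every deterministic method, even one that uses arbitrary positive definite metrics. At higher accuracy, grid search is optimal: if $\log(1/\epsilon)=\mu^{T}$ for a noninteger $\mu>1$ and $T$ is large, the factor $\Lambda$ becomes $\Lambda^{1/\lfloor\mu\rfloor}$. An inexact PHA with a lagged stopping criterion attains these bounds. We also prove an exponential lower bound for randomized rules that select stage-wise metrics and work in finite precision. In particular, there are problems on which a tuned PHA contracts by the factor $0.99$ at every iteration, whereas an adaptive rule needs exponentially many rounds in $T$ to gain one digit.
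\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:introduction}

Multistage stochastic variational inequalities (SVIs) describe optimization and equilibrium problems in which decisions alternate with observations of random data \cite{rw2017,rs2019}. On a tree with $T$ stages and $s$ scenarios, the problem reads
\begin{equation}\label{SVI}
\text{Find}\quad \bm{x}\in\cN \quad\text{and}\quad \bm{w}\in\cM \quad\text{such that}\quad \bm{w}_{i}\in\cT_{i}(\bm{x}_{i}),\quad i=1,\ldots,s.
\end{equation}
Here $\cN$ is the subspace of nonanticipative decisions, $\cM$ is its orthogonal complement, and $\cT_{i}=F_{i}+N_{C_{i}}$ is the sum of a continuous monotone mapping and the normal cone of a closed convex set.

The standard decomposition method for \eqref{SVI} is the progressive hedging algorithm (PHA) \cite{rw1991,rs2019}. Let $B$ be a diagonal matrix with one positive coefficient for each stage. An iteration of PHA in the metric $B$ is
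\begin{equation}\label{eq:pha}
\left\{\begin{aligned}
\textbf{Step 1: }&\text{Find $\bm{y}_{i}$ with }\;0\in\cT_{i}(\bm{y}_{i})-\bm{w}_{i}+B^{-1}(\bm{y}_{i}-\bm{x}_{i}),\quad i=1,\ldots,s,\\[0.3em]
\textbf{Step 2: }&\text{Set }\;\bm{x}^{+}=P_{\cN}\bm{y}\;\text{ and }\;\bm{w}^{+}=\bm{w}-B^{-1}(\bm{y}-\bm{x}^{+}).
\end{aligned}\right.
\end{equation}
The iterates converge for every $B$, but at very different speeds. The choice of $B$ has therefore long been a central practical issue for PHA \cite{mulvey1991,watson2011}, as it is for the closely related alternating direction method of multipliers (ADMM) \cite{he2000,xu2017}.

The convergence theory allows $B$ to vary between iterations \cite{rockafellar2024}. Zhang, Yang, and Sun \cite{zys2026} recently combined variable metrics with a lagged stopping criterion for Step~1, and they proved linear convergence under metric subregularity. In their experiments, adapting the stage coefficients by secant ratios reduces the number of scenario evaluations by a factor of about four to five. Their rate estimate does not account for this gain. It is stated in terms of the error bound in the unweighted norm, and it deteriorates as the metric moves away from the identity.

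The natural target for an adaptive rule is the rate of the best fixed metric. Suppose that the error bound holds with modulus $\kappa$ in some metric $B_{\star}$ with coefficients in $[1/\Lambda,\Lambda]$. An accelerated PHA in the metric $B_{\star}$ needs $\mathcal{O}(\kappa)$ iterations per digit of accuracy. In the identity metric it needs $\mathcal{O}(\kappa\Lambda)$. This leads to the following question.

\begin{tcolorbox}[colback=white]
\emph{If a monotone SVI is well conditioned in an unknown stage-wise metric, how much of the benefit of that metric can a variable-metric method recover, and at what cost?}
\end{tcolorbox}

We show that, in the worst case, a method recovers only what an exhaustive search over the coefficients would recover. Our results are as follows.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item A search over $m$ values of each coefficient gives $\mathcal{O}(\kappa\Lambda^{1/m})$ rounds per digit after trying at most $m^{T}$ metrics (Theorem \ref{thm:upper}). This elementary bound is the benchmark. The case $m=1$ uses the identity metric throughout.

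\item Our main result is that no deterministic method improves on the order $\kappa\Lambda^{1/m}$ until it has made about $\kappa(m+1)^{T-2}$ queries, up to a factor whose exponential rate in $T$ is arbitrarily small (Theorem \ref{thm:deterministic}). This is essentially the size of the next finer grid. The method may know the mappings $F_{i}$, and it may solve subproblems and project onto $C_{i}$ in arbitrary positive definite metrics. The two bounds determine the complexity up to constants in the ranges stated in the abstract (Corollary \ref{cor:price}).

\item Randomization does not remove the obstruction. For randomized rules that select stage-wise metrics and work in arbitrarily high finite precision, the same lower bound on the rate holds for a number of queries that is about the square root of the grid size (Theorem \ref{thm:randomized}).
\end{enumerate}

Section \ref{sec:model} fixes the notation and the model of computation. Section \ref{sec:algorithm} presents the grid search and discusses related work. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} concludes.

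%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\bm{v}\|_{R}^{2}=\ip{\bm{v}}{R\bm{v}}$ for a symmetric positive definite matrix $R$. Inequalities between vectors and the positive part $(\cdot)_{+}$ are componentwise. The notation $0\leq\bm{a}\perp\bm{b}\geq0$ means that $\bm{a},\bm{b}\geq0$ and $\ip{\bm{a}}{\bm{b}}=0$.

\subsection{Multistage SVI}

Scenario $i$ has probability $p_{i}>0$ and decision vector $\bm{x}_{i}\in\R^{d}=\R^{d_{1}}\times\cdots\times\R^{d_{T}}$. Let $\Pi_{t}$ be the orthogonal projection of $\R^{d}$ onto the coordinates of stage $t$. The space $\mathcal{H}=(\R^{d})^{s}$ carries the inner product $\ip{\bm{x}}{\bm{y}}_{p}=\sum_{i}p_{i}\ip{\bm{x}_{i}}{\bm{y}_{i}}$. A vector lies in $\cN$ if its stage-$t$ components agree across the scenarios that cannot be distinguished at stage $t$. As in \cite{rw2017}, some uncertainty may be resolved after the last decision.

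We put $\cM=\cN^{\perp}$ and $\cT(\bm{x})=\prod_{i}\cT_{i}(\bm{x}_{i})$. The operator $\cT$ is maximally monotone. The set $\Omega\subseteq\cN\times\cM$ of solutions of \eqref{SVI} is assumed to be nonempty.

\subsection{Stage-wise metrics and error bounds}

A \emph{stage-wise metric} is a matrix $B=\sum_{t=1}^{T}b_{t}\Pi_{t}$ with all $b_{t}>0$, applied in every scenario. It commutes with $P_{\cN}$ and $P_{\cM}$. On primal-dual pairs it defines the norm
\begin{equation*}
\|(\bm{x},\bm{w})\|_{B}^{2}:=\ip{\bm{x}}{B^{-1}\bm{x}}_{p}+\ip{\bm{w}}{B\bm{w}}_{p}
\end{equation*}
and the corresponding distance $\dist_{B}$. For $(\bm{y},\bm{u})\in\mathcal{H}\times\mathcal{H}$, set
\begin{equation*}
\cP(\bm{y},\bm{u}):=(P_{\cN}\bm{y},P_{\cM}\bm{u}),\qquad \res_{B}(\bm{y},\bm{u}):=\|(P_{\cM}\bm{y},P_{\cN}\bm{u})\|_{B}.
\end{equation*}
Thus $\cP$ is the orthogonal projection onto $\cN\times\cM$ for every $B$, and $\res_{B}$ is the distance to this subspace. Let $\kappa(B)\in[0,\infty]$ be the least constant such that
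\begin{equation}\label{eq:error-bound}
\dist_{B}\bigl(\cP(\bm{y},\bm{u}),\Omega\bigr)\leq\kappa(B)\res_{B}(\bm{y},\bm{u})\quad\text{for all }(\bm{y},\bm{u})\in\gph\cT.
\end{equation}
This is metric subregularity of Spingarn's partial inverse \cite{spingarn1983}. For $B=I$ it is the global form of \cite[Assumption B]{zys2026}. Requiring it globally makes our lower bounds stronger.

Let $J_{B}$ denote the map $(\bm{x},\bm{w})\mapsto(\bm{x}^{+},\bm{w}^{+})$ in \eqref{eq:pha}. The following facts are standard.

\begin{proposition}\label{prop:basic}
Let $B$ and $B'$ be stage-wise metrics.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Gamma^{-1}B\preceq B'\preceq\Gamma B$, then $\|\cdot\|_{B}$ and $\|\cdot\|_{B'}$ differ by at most the factor $\sqrt{\Gamma}$, and $\kappa(B')\leq\Gamma\kappa(B)$.
\item Let $\bm{z}=(\bm{x},\bm{w})\in\cN\times\cM$, let $\bm{y}$ be given by \eqref{eq:pha}, and put $\bm{u}=\bm{w}-B^{-1}(\bm{y}-\bm{x})$. Then $J_{B}\bm{z}=\cP(\bm{y},\bm{u})$ and $\|\bm{z}-J_{B}\bm{z}\|_{B}=\res_{B}(\bm{y},\bm{u})$. The map $J_{B}$ is firmly nonexpansive in $\|\cdot\|_{B}$, and its fixed-point set is $\Omega$.
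\item If $\kappa(B)\leq\kappa$, then $\dist_{B}(J_{B}\bm{z},\Omega)\leq\kappa(1+\kappa^{2})^{-1/2}\dist_{B}(\bm{z},\Omega)$ for all $\bm{z}\in\cN\times\cM$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (i) follows from the definitions. For (ii), projecting the definition of $\bm{u}$ onto $\cN$ and $\cM$ gives $J_{B}\bm{z}=\cP(\bm{y},\bm{u})$ and $\bm{z}-J_{B}\bm{z}=(BP_{\cN}\bm{u},B^{-1}P_{\cM}\bm{y})$. Hence, for two inputs, the increments of $J_{B}$ and $I-J_{B}$ have inner product $\ip{\bm{y}-\bm{y}'}{\bm{u}-\bm{u}'}_{p}\geq0$. This yields $\dist_{B}^{2}(J_{B}\bm{z},\Omega)+\res_{B}^{2}(\bm{y},\bm{u})\leq\dist_{B}^{2}(\bm{z},\Omega)$, and (iii) follows from \eqref{eq:error-bound}.
\end{proof}

Throughout the paper, $\kappa\geq1$ and $\Lambda\geq2$ are given.

\begin{assumption}[Error bound in an unknown metric]\label{assmp:A}
There is a stage-wise metric $B_{\star}$ such that $\Lambda^{-1}I\preceq B_{\star}\preceq\Lambda I$ and $\kappa(B_{\star})\leq\kappa$.
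\end{assumption}

An \emph{instance} is a problem \eqref{SVI} with $0\notin\Omega$, together with such a metric $B_{\star}$. The origin serves as the starting point, and the relative error of $\bm{z}\in\cN\times\cM$ is
\begin{equation*}
\err(\bm{z}):=\dist_{B_{\star}}(\bm{z},\Omega)\big/\dist_{B_{\star}}(0,\Omega).
\end{equation*}
Using the unweighted norm instead would change this ratio by at most the factor $\Lambda$.

\subsection{Methods and their complexity}\label{subsec:methods}

\begin{definition}\label{def:method}
A \emph{query} consists of a scenario $i$, a symmetric positive definite matrix $R\in\R^{d\times d}$, a vector $\bm{v}\in\R^{d}$, and a flag $\iota\in\{0,1\}$. Its \emph{answer} is the unique $\bm{y}\in\R^{d}$ such that
\begin{equation}\label{eq:query}
\bm{v}\in\iota F_{i}(\bm{y})+N_{C_{i}}(\bm{y})+R\bm{y}.
\end{equation}
A \emph{method} is given the tree, the probabilities, the dimensions, the mappings $F_{i}$, and the numbers $\kappa$ and $\Lambda$. It makes queries and then returns a point $\widehat{\bm{z}}\in\cN\times\cM$. The queries and the output may depend arbitrarily on earlier answers. A \emph{round} contains at most one query for each scenario.
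\end{definition}

The choice $\iota=1$, $R=B^{-1}$, $\bm{v}=\bm{w}_{i}+B^{-1}\bm{x}_{i}$ gives the subproblem in \eqref{eq:pha}. The choice $\iota=0$ gives the projections onto $C_{i}$ that an inner solver uses. The matrices $R$ need not be diagonal, compatible with $\cN$, bounded, or slowly varying.

Let $\mathsf{N}(T,\kappa,\Lambda,\epsilon)$ be the least number of rounds in which a deterministic method can guarantee $\err(\widehat{\bm{z}})\leq\epsilon$ on all instances with $T$ stages, whatever the tree and the dimensions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A grid-search progressive hedging algorithm with a lagged stopping criterion}\label{sec:algorithm}

Fix an integer $m\geq1$ and put $\Gamma=\Lambda^{1/m}$. The \emph{grid} consists of the $m^{T}$ stage-wise metrics with coefficients in $\{\Gamma^{1-m},\Gamma^{3-m},\ldots,\Gamma^{m-1}\}$. We list them along a path on which consecutive metrics differ in one coefficient, by the factor $\Gamma^{2}$.

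Algorithm \ref{algo:grid} keeps a metric for as long as each epoch halves the residual. An epoch is a restarted Halpern iteration \cite{lieder2021,park2022}. Following the idea of \cite{zys2026}, the scenario tolerances are taken from the preceding epoch, so they are known before the subproblems are solved.

\begin{algorithm}[H]
\caption{Grid-search inexact PHA for the multistage SVI \eqref{SVI}}\label{algo:grid}
Choose $\sigma_{0}\geq0$. Set $K=\lceil4\kappa\Gamma\rceil$, $\sigma=\sigma_{0}$, and $\bm{z}=0$, and let $B$ be the first metric of the grid. Each epoch consists of the following steps.\vspace{2mm}

\textbf{Step 1. Anchored iterations.} Set $\bm{z}^{0}=\bm{z}$. For $\ell=0,\ldots,K-1$, write $\bm{z}^{\ell}=(\bm{x}^{\ell},\bm{w}^{\ell})$, find in each scenario a pair satisfying
\begin{equation}\label{eq:lagged}
\bm{u}_{i}^{\ell}\in\cT_{i}(\bm{y}_{i}^{\ell}),\qquad \|\bm{u}_{i}^{\ell}-\bm{w}_{i}^{\ell}+B^{-1}(\bm{y}_{i}^{\ell}-\bm{x}_{i}^{\ell})\|_{B}\leq\frac{\sigma}{8K},
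\end{equation}
and set $\bm{z}^{\ell+1}=\frac{1}{\ell+2}\bm{z}^{0}+\frac{\ell+1}{\ell+2}\bigl(2\cP(\bm{y}^{\ell},\bm{u}^{\ell})-\bm{z}^{\ell}\bigr)$.\vspace{2mm}

\textbf{Step 2. Test of the metric.} If this is the first epoch, or if $\res_{B}(\bm{y}^{K-1},\bm{u}^{K-1})\leq\sigma/2$, store $(\bar{\bm{y}},\bar{\bm{u}})=(\bm{y}^{K-1},\bm{u}^{K-1})$. Otherwise replace $B$ by the next metric of the grid.\vspace{2mm}

\textbf{Step 3. Update of the iterate and the budget.} Set $\bm{z}=\cP(\bar{\bm{y}},\bar{\bm{u}})$ and $\sigma=\res_{B}(\bar{\bm{y}},\bar{\bm{u}})$.
\end{algorithm}

\begin{lemma}[One epoch]\label{lem:epoch}
Step 1 gives $\res_{B}(\bm{y}^{K-1},\bm{u}^{K-1})\leq\dist_{B}(\bm{z}^{0},\Omega)/K+\sigma/4$.
\end{lemma}

\begin{proof}
Let $\widetilde{\bm{z}}^{\ell}$ be the iterates obtained from $\bm{z}^{0}$ with exact subproblem solutions. They are the Halpern iterates of the nonexpansive map $\mathcal{S}=2J_{B}-I$ with anchor weights $1/(\ell+2)$. Lieder's theorem \cite{lieder2021} states that such iterates satisfy $\frac12\|\widetilde{\bm{z}}^{\ell}-\mathcal{S}\widetilde{\bm{z}}^{\ell}\|\leq\|\bm{z}^{0}-\bm{z}^{\star}\|/(\ell+1)$ for every fixed point $\bm{z}^{\star}$, in any Hilbert norm in which $\mathcal{S}$ is nonexpansive. Thus $\|(I-J_{B})\widetilde{\bm{z}}^{K-1}\|_{B}\leq\dist_{B}(\bm{z}^{0},\Omega)/K$.

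Put $\tau=\sigma/(8K)$. By \eqref{eq:lagged} and monotonicity, $(\bm{y}^{\ell},\bm{u}^{\ell})$ lies within $\tau$ of the exact graph pair at $\bm{z}^{\ell}$. Induction gives $\|\bm{z}^{\ell}-\widetilde{\bm{z}}^{\ell}\|_{B}\leq2\ell\tau$. Since $I-J_{B}$ is nonexpansive, Proposition \ref{prop:basic}(ii) shows that the last residual exceeds $\|(I-J_{B})\widetilde{\bm{z}}^{K-1}\|_{B}$ by at most $(2K-1)\tau\leq\sigma/4$.
\end{proof}

If $B_{\star}$ is known, each exact epoch of length $\lceil4\kappa\rceil$ therefore divides $\err$ by at least four. For unknown $B_{\star}$ we have the following bound.

\begin{theorem}[Complexity of grid search]\label{thm:upper}
Suppose that Assumption \ref{assmp:A} holds, and let $\epsilon\in(0,1)$. Within
\begin{equation}\label{eq:upper}
5\kappa\Lambda^{1/m}\Bigl(\log_{2}\frac{\Lambda^{2}}{\epsilon}+(m^{T}-1)\log_{2}(2\Lambda^{1/m})\Bigr)
\end{equation}
rounds, Algorithm \ref{algo:grid} reaches $\dist_{B_{\star}}(\bm{z},\Omega)\leq\epsilon\bigl(\dist_{B_{\star}}(0,\Omega)+\kappa\sigma_{0}\bigr)$. In particular, \eqref{eq:upper} is an upper bound for $\mathsf{N}(T,\kappa,\Lambda,\epsilon)$.
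\end{theorem}

\begin{proof}
Some grid metric $B$ lies within the factor $\Gamma$ of $B_{\star}$, so $\kappa(B)\leq\kappa\Gamma$. In any epoch after the first that uses this metric, we have $\dist_{B}(\bm{z}^{0},\Omega)\leq\kappa\Gamma\sigma$, and the test succeeds by Lemma \ref{lem:epoch}. Hence at most $m^{T}-1$ tests fail. A successful test at least halves $\sigma$, and a failed test multiplies it by at most $\Gamma$.

Put $D=\dist_{B_{\star}}(0,\Omega)+\kappa\sigma_{0}$. The norm of every grid metric is within the factor $\Lambda$ of $\|\cdot\|_{B_{\star}}$. Thus $\sigma\leq\Lambda D/(4\kappa)$ after the first epoch. After $E$ further epochs,
\begin{equation*}
\dist_{B_{\star}}(\bm{z},\Omega)\leq\kappa\Lambda\sigma\leq\tfrac14\Lambda^{2}\,2^{-E}(2\Gamma)^{m^{T}-1}D.
\end{equation*}
Take the least $E$ for which the right-hand side is at most $\epsilon D$, and use $K\leq5\kappa\Gamma$. The last assertion is the case $\sigma_{0}=0$.
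\end{proof}

\subsection{Comparison with existing results on metric selection}

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textit{Adaptive rules.} Residual balancing \cite{he2000}, spectral penalty selection \cite{xu2017}, and the secant rule of \cite{zys2026} use iterates, multipliers, and values of $F_{i}$. Applied to \eqref{SVI} with exact subproblem solutions, they are methods in the sense of Definition \ref{def:method}. The same is true with a projection-type inner solver if each projection counts as a query.

\item \textit{Guarantees under additional structure.} Giselsson and Boyd \cite{giselsson2017} select a metric from known strong convexity and smoothness information. Zaupa and Johansson \cite{zaupa2026} prove acceleration by per-constraint penalties for strongly convex quadratic programs whose constraint matrix has full row rank. Kunstner et al.\ \cite{kunstner2023} search for a diagonal preconditioner for smooth strongly convex minimization. Zhang, Gao, and Udell \cite{zgu2026} learn a preconditioner for the fixed-point residual of a splitting method when one term is smooth. We assume only the error bound.

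\item \textit{Lower bounds.} Our proofs use the resisting oracle of Nemirovski and Yudin \cite{nemirovski1983}. They also use the technique of revealing one hidden direction per query, which was applied to proximal and fixed-point oracles in \cite{woodworth2016,park2022}. Those bounds concern a known geometry. Han et al.\ \cite{han2027} study the cost of unknown principal angles between two subspaces in a fixed metric. The term ``price of adaptivity'' is taken from Carmon and Hinder \cite{carmon2024}, who bound the cost of unknown distance and Lipschitz parameters for stochastic subgradient methods. We know of no earlier lower bound for finding the metric of a splitting method.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity bounds}\label{sec:lower}

The hard problems are built from a sequence of levels, each with a primal and a dual constraint. A metric that allows long primal steps in a stage allows only short dual steps there. Hence, for every metric, there are a primal and a dual direction whose step lengths have product at most one. If a level contains such a pair, the deeper levels stay inactive and the query learns nothing about them. We arrange for the levels to contain such pairs for the metrics that the method tries, while their directions allow long steps in the metric $B_{\star}$.

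\subsection{A family of two-scenario problems}\label{subsec:family}

Every stage has dimension $d_{0}$. There are two equally likely scenarios, and they share all decisions. Thus $\cN=\{(\bm{x},\bm{x})\}$ and $\cM=\{(\bm{w},-\bm{w})\}$, and we identify $\cN\times\cM$ isometrically with the pairs $(\bm{x},\bm{w})\in\R^{d}\times\R^{d}$. Let $\bm{e}$ be the first coordinate vector of stage $T$. In all our problems,
\begin{equation*}
F_{1}(\bm{y})=\ip{\bm{e}}{\bm{y}}\bm{e},\qquad F_{2}=0.
\end{equation*}
Then \eqref{SVI} is the optimality system for minimizing $\ip{\bm{e}}{\bm{x}}^{2}/4$ over $C_{1}\cap C_{2}$. After adding $\bm{e}\bm{e}^{\top}$ to $R$ when $i=\iota=1$, every query takes the form
\begin{equation}\label{eq:projection}
\bnu:=\bm{v}-R\bm{y}\in N_{C_{i}}(\bm{y}).
\end{equation}

Fix $q\in(0,1)$. For $n\geq1$, define $U,S\in\R^{n\times n}$ and $\bm{c}\in\R^{n}$ by
\begin{equation*}
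U_{kl}=q^{|k-l|},\qquad S_{kl}=\operatorname{sign}(k-l)\,q^{|k-l|},\qquad c_{k}=q^{k-1}.
\end{equation*}
The matrix $U$ is the covariance matrix of a stationary autoregressive sequence and is positive definite. The matrix $S$ is skew-symmetric and agrees with $U$ below the diagonal. Moreover, $\bm{c}=U\bga^{\circ}$ for $\bga^{\circ}=(1,0,\ldots,0)^{\top}$. We use the smooth convex function
\begin{equation*}
\pi(\bal,\bga):=\bigl(1+\|\bal\|_{U}^{2}+\|\bga-\bga^{\circ}\|_{U}^{2}\bigr)^{1/2}.
\end{equation*}

A subspace of $\R^{d}$ is \emph{graded} if it is invariant under every $\Pi_{t}$. Square brackets $[\,\cdots]$ denote the smallest graded subspace that contains the listed vectors or sets. If $\bm{v}$ is orthogonal to a graded subspace, then so is $[\bm{v}]$.

\begin{definition}\label{def:configuration}
A \emph{configuration with $n$ levels} consists of a graded subspace $\cL\ni\bm{e}$ and nonempty polytopes $A_{k}\subseteq\cL$ and $H_{k}\subseteq\cL^{\perp}$, $k=1,\ldots,n$, such that the $2n+1$ subspaces $[\bm{e}]$, $[A_{k}]$, $[H_{k}]$ are mutually orthogonal. Put
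\begin{equation*}
\phi_{k}(\bm{x})=\max_{\bm{a}\in A_{k}}\ip{\bm{a}}{\bm{x}},\qquad \psi_{k}(\bm{w})=\max_{\bm{h}\in H_{k}}\ip{\bm{h}}{\bm{w}}.
\end{equation*}
The associated problem has $C_{2}=\cL$. Its set $C_{1}$ consists of all $\bm{x}+\sum_{k}\gamma_{k}\bm{h}_{k}$, with $\bm{x}\in\cL$ and $\bm{h}_{k}\in H_{k}$, such that for some $\bal\in\R^{n}$,
\begin{equation}\label{eq:C1}
\bga\geq0,\qquad \bm{\phi}(\bm{x})+\bm{c}\leq U\bal+S\bga,\qquad \pi(\bal,\bga)\leq\ip{\bm{e}}{\bm{x}}.
\end{equation}
\end{definition}

The set $C_{1}$ is convex, because $\{(\gamma,\gamma\bm{h}):\gamma\geq0,\ \bm{h}\in H_{k}\}$ is a convex cone. It is closed, because the last inequality in \eqref{eq:C1} bounds $\bal$ and $\bga$ locally. All inequalities in \eqref{eq:C1} are strict if we take $\bga>0$, then $U\bal$ large, and then $\bm{x}$ a large multiple of $\bm{e}$. In particular, $C_{1}\neq\emptyset$.

\begin{lemma}[Normal cone]\label{lem:normal}
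We have $\bnu\in N_{C_{1}}(\bm{y})$ if and only if there are $\bm{x}\in\cL$, $\bm{w}\in\cL^{\perp}$, $\bal,\bga\in\R^{n}$, $\lambda\in\R$, and vectors $\bm{a}_{k}\in A_{k}$ and $\bm{h}_{k}\in H_{k}$ attaining $\phi_{k}(\bm{x})$ and $\psi_{k}(\bm{w})$, such that, with $\pi=\pi(\bal,\bga)$,
\begin{subequations}\label{eq:kkt}
\begin{align}
&\bm{y}=\bm{x}+\textstyle\sum_{k}\gamma_{k}\bm{h}_{k},\qquad \bnu=\bm{w}+\lambda\bigl(\sum_{k}\alpha_{k}\bm{a}_{k}-\pi\bm{e}\bigr),\label{eq:kkt-a}\\
&0\leq\bal\perp U\bal+S\bga-\bm{c}-\bm{\phi}(\bm{x})\geq0,\label{eq:kkt-b}\\
&0\leq\bga\perp\lambda(U\bga+S\bal-\bm{c})-\bm{\psi}(\bm{w})\geq0,\label{eq:kkt-c}\\
&0\leq\lambda\perp\ip{\bm{e}}{\bm{x}}-\pi\geq0.\label{eq:kkt-d}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Put $\bm{w}=P_{\cL^{\perp}}\bnu$. The point $\bm{y}$ maximizes $\ip{\bnu}{\cdot}$ over $C_{1}$ if and only if it has a representation with two properties: each $\bm{h}_{k}$ attains $\psi_{k}(\bm{w})$, and $(\bm{x},\bal,\bga)$ maximizes $\ip{\bnu}{\bm{x}}+\ip{\bm{\psi}(\bm{w})}{\bga}$ subject to $\bm{x}\in\cL$ and \eqref{eq:C1}. Given $\bm{x}$ and $\bga$, we may take $\bal$ to minimize $\|\bal\|_{U}$ subject to the middle inequality of \eqref{eq:C1}. This choice is characterized by \eqref{eq:kkt-b}.

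By Slater's condition, optimality is equivalent to the Karush--Kuhn--Tucker conditions. Let $\bal'\geq0$ and $\lambda\pi\geq0$ be the multipliers of the last two constraints in \eqref{eq:C1}. We have $\nabla\pi=(U\bal,U\bga-\bm{c})/\pi$, so stationarity in $\bal$ reads $\bal'=\lambda\bal$. Stationarity in $\bm{x}$ is then the formula for $\bnu$ in \eqref{eq:kkt-a}. Since $S^{\top}=-S$, stationarity in $\bga\geq0$ is \eqref{eq:kkt-c}. Feasibility and complementarity for the two constraints are \eqref{eq:kkt-b} and \eqref{eq:kkt-d}.
\end{proof}

We call the data in Lemma \ref{lem:normal} a \emph{certificate} for $(\bm{y},\bnu)$. A certificate in a configuration with $k$ levels is \emph{blocked} if, for some $\delta>0$, its last level satisfies
\begin{equation}\label{eq:blocked}
\phi_{k}(\bm{x})\geq-\delta\lambda\alpha_{k}\quad\text{and}\quad\psi_{k}(\bm{w})\geq-\gamma_{k}/\delta.
\end{equation}
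A blocked certificate survives the addition of new levels and the removal of directions that it does not use.

\begin{lemma}[Extension]\label{lem:extension}
Let $(\bm{y},\bnu)$ have a blocked certificate in a configuration with $k$ levels. Let $(\cL',A_{l}',H_{l}')$ be a configuration with $n\geq k$ levels such that
\begin{enumerate}[label=(\alph*)]
\item $\bm{x}\in\cL'$ and $\bm{w}\perp\cL'$;
\item $\bm{a}_{l}\in A_{l}'\subseteq A_{l}$ and $\bm{h}_{l}\in H_{l}'\subseteq H_{l}$ for $l\leq k$;
\item $\bm{x}\perp A_{l}'$ and $\bm{w}\perp H_{l}'$ for $l>k$.
\end{enumerate}
Then $\bnu\in N_{C_{1}'}(\bm{y})$, where $C_{1}'$ is the set of the second configuration.
\end{lemma}

\begin{proof}
Put $\Delta=c_{k}-\sum_{l<k}q^{k-l}(\alpha_{l}+\gamma_{l})$. The $k$-th rows of \eqref{eq:kkt-b} and \eqref{eq:kkt-c} give $\alpha_{k}-\Delta\geq\phi_{k}(\bm{x})$ and $\lambda(\gamma_{k}-\Delta)\geq\psi_{k}(\bm{w})$. With \eqref{eq:blocked}, we obtain
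\begin{equation*}
(1+\delta\lambda)\alpha_{k}\geq\Delta,\qquad(1+\delta\lambda)\gamma_{k}\geq\delta\lambda\Delta.
\end{equation*}
Adding these inequalities yields $\alpha_{k}+\gamma_{k}\geq\Delta$.

Now extend $\bal$ and $\bga$ by zeros. This leaves $\pi$ unchanged, and by (b) it leaves the first $k$ rows of \eqref{eq:kkt-b} and \eqref{eq:kkt-c} unchanged. For $l>k$,
\begin{equation*}
(U\bal+S\bga-\bm{c})_{l}=(U\bga+S\bal-\bm{c})_{l}=q^{l-k}(\alpha_{k}+\gamma_{k}-\Delta)\geq0,
\end{equation*}
while both support functions of level $l$ vanish by (c). Hence \eqref{eq:kkt} holds in the second configuration.
\end{proof}

\subsection{The error bound in the hidden metric}

The modulus of these problems is small in any metric in which the directions of the levels are long.

\begin{proposition}[Global error bound]\label{prop:modulus}
Consider a configuration with $n$ levels and a stage-wise metric $B$ with $b_{T}=1$. Let $\omega_{1},\ldots,\omega_{n}>0$ and $\beta\geq1$ satisfy
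\begin{equation}\label{eq:weights}
\min_{\bm{a}\in A_{k}}\|\bm{a}\|_{B}^{2}\geq\omega_{k},\qquad \min_{\bm{h}\in H_{k}}\|\bm{h}\|_{B^{-1}}^{2}\geq\omega_{k},\qquad \sum_{l=1}^{n}\frac{q^{|k-l|}}{\omega_{l}}\leq\beta
\end{equation}
for every $k$. Then
\begin{equation}\label{eq:Omega}
\Omega=\bigl\{(\bm{x},\bm{w})\in\cL\times\cL^{\perp}:\ \ip{\bm{e}}{\bm{x}}=\sqrt2,\ \ \bm{\phi}(\bm{x})+\bm{c}\leq0,\ \ \bm{\psi}(\bm{w})+\bm{c}\leq0\bigr\}.
\end{equation}
This set is nonempty, $\dist_{B}(0,\Omega)\leq2\sqrt{\beta}$, and $\kappa(B)\leq7\beta$.
\end{proposition}

\begin{proof}
\emph{The solution set.} A pair $(\bm{x},\bm{w})$ is a solution if and only if $\bm{x}\in\cL$, $\bm{w}\in\cL^{\perp}$, and $\bm{w}-\ip{\bm{e}}{\bm{x}}\bm{e}\in N_{C_{1}}(\bm{x})$. In a certificate for the last inclusion, the vectors $\bm{e}$, $\bm{a}_{k}$, $\bm{h}_{k}$ are nonzero and orthogonal. Thus \eqref{eq:kkt-a} forces $\bga=0$, $\lambda\bal=0$, and $\ip{\bm{e}}{\bm{x}}=\lambda\pi$. By \eqref{eq:kkt-d}, we get $\lambda=1$, $\bal=0$, and $\pi=\sqrt2$. For these values, \eqref{eq:kkt} reduces to the conditions in \eqref{eq:Omega}.

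\medskip\noindent
\emph{Distance to the solution set.} Put $W=\operatorname{Diag}(\omega_{1},\ldots,\omega_{n})$. Let $\bar{\bm{a}}_{k}$ minimize $\|\cdot\|_{B}$ over $A_{k}$, so that $\ip{\bm{a}}{B\bar{\bm{a}}_{k}}\geq\|\bar{\bm{a}}_{k}\|_{B}^{2}$ for all $\bm{a}\in A_{k}$. Given $(\bm{x},\bm{w})\in\cL\times\cL^{\perp}$, put $\theta=\ip{\bm{e}}{\bm{x}}$. Since $B\bar{\bm{a}}_{k}\in[A_{k}]$, the point
\begin{equation*}
\bm{x}-(\theta-\sqrt2)\bm{e}-\sum_{k}(\phi_{k}(\bm{x})+c_{k})_{+}\frac{B\bar{\bm{a}}_{k}}{\|\bar{\bm{a}}_{k}\|_{B}^{2}}
\end{equation*}
satisfies the primal conditions in \eqref{eq:Omega}. We correct $\bm{w}$ in the same way, using $B^{-1}$ and $H_{k}$. All corrections are mutually orthogonal, so $\Omega\neq\emptyset$ and
\begin{equation}\label{eq:hoffman}
\dist_{B}^{2}((\bm{x},\bm{w}),\Omega)\leq(\theta-\sqrt2)^{2}+\|W^{-1/2}(\bm{\phi}(\bm{x})+\bm{c})_{+}\|^{2}+\|W^{-1/2}(\bm{\psi}(\bm{w})+\bm{c})_{+}\|^{2}.
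\end{equation}
At the origin, the right-hand side is $2+2\sum_{k}c_{k}^{2}/\omega_{k}\leq2+2\beta\leq4\beta$.

\medskip\noindent
\emph{An estimate for the first scenario.} The symmetric matrix $W^{-1/2}UW^{-1/2}$ is similar to $UW^{-1}$, whose entries are positive and whose row sums are at most $\beta$. Since $|S_{kl}|\leq U_{kl}$, it follows that
\begin{equation}\label{eq:matrix-norms}
\|W^{-1/2}UW^{-1/2}\|\leq\beta,\qquad\|W^{-1/2}SW^{-1/2}\|\leq\beta,\qquad\|W^{-1/2}U^{1/2}\|\leq\sqrt{\beta}\leq\beta.
\end{equation}
Let $\bm{\zeta}_{1}=(\bm{y}_{1},\bm{u}_{1})\in\gph\cT_{1}$, and take a certificate for $(\bm{y}_{1},\bm{u}_{1}-F_{1}(\bm{y}_{1}))$. Put $\theta=\ip{\bm{e}}{\bm{x}}$ and $\varsigma=\theta-\lambda\pi$. Since $\cL$ is graded, $(\bm{x},\bm{w})$ is the projection of $\bm{\zeta}_{1}$ onto $\cL\times\cL^{\perp}$ in the norm $\|\cdot\|_{B}$. By \eqref{eq:kkt-a},
\begin{equation*}
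\bm{\zeta}_{1}-(\bm{x},\bm{w})=\Bigl(\sum_{k}\gamma_{k}\bm{h}_{k},\ \varsigma\bm{e}+\lambda\sum_{k}\alpha_{k}\bm{a}_{k}\Bigr).
\end{equation*}
Let $\tau$ be the norm of this pair. Orthogonality and \eqref{eq:weights} give
\begin{equation*}
\Sigma:=\|W^{1/2}\lambda\bal\|+\|W^{1/2}\bga\|+|\varsigma|\leq\sqrt3\,\tau.
\end{equation*}
By \eqref{eq:kkt-d}, either $\lambda=0$ or $\theta=\pi$. In both cases,
\begin{equation}\label{eq:varsigma}
(\theta-\pi)+|1-\lambda|\pi=|\varsigma|.
\end{equation}
From \eqref{eq:kkt-b}, \eqref{eq:kkt-c}, and $|\pi-\sqrt2|\leq\|\bal\|_{U}+\|\bga\|_{U}$, we obtain
\begin{align*}
\bm{\phi}(\bm{x})+\bm{c}&\leq U(\lambda\bal)+S\bga+(1-\lambda)U\bal,\\
\bm{\psi}(\bm{w})+\bm{c}&\leq U\bga+S(\lambda\bal)+(\lambda-1)U(\bga-\bga^{\circ}),\\
|\theta-\sqrt2|&\leq(\theta-\pi)+|1-\lambda|\,\|\bal\|_{U}+\|\lambda\bal\|_{U}+\|\bga\|_{U}.
\end{align*}
Both $\|\bal\|_{U}$ and $\|\bga-\bga^{\circ}\|_{U}$ are at most $\pi$. By \eqref{eq:matrix-norms} and \eqref{eq:varsigma}, each of the three terms on the right of \eqref{eq:hoffman} is therefore at most $(\beta\Sigma)^{2}$. Hence $\dist_{B}((\bm{x},\bm{w}),\Omega)\leq3\beta\tau$.

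\medskip\noindent
\emph{The modulus.} Let also $(\bm{y}_{2},\bm{u}_{2})\in\gph\cT_{2}$, so that $\bm{\zeta}_{2}:=(\bm{y}_{2},-\bm{u}_{2})\in\cL\times\cL^{\perp}$. Then
\begin{equation*}
\cP(\bm{y},\bm{u})=\tfrac12(\bm{\zeta}_{1}+\bm{\zeta}_{2}),\qquad\res_{B}(\bm{y},\bm{u})=\tfrac12\|\bm{\zeta}_{1}-\bm{\zeta}_{2}\|_{B}\geq\tau/2.
\end{equation*}
The vectors $\bm{\zeta}_{1}-(\bm{x},\bm{w})$ and $\bm{\zeta}_{2}-(\bm{x},\bm{w})$ are orthogonal, so $\cP(\bm{y},\bm{u})$ is at distance $\res_{B}(\bm{y},\bm{u})$ from $(\bm{x},\bm{w})$. Thus \eqref{eq:error-bound} holds with the constant $1+6\beta\leq7\beta$.
\end{proof}

\subsection{Candidate metrics}\label{subsec:candidates}

The following parameters are used in both lower bounds. Let $T\geq2$ and $m\geq1$ be integers, let $\eta\in(0,1)$, and suppose that
\begin{equation}\label{eq:standing}
\Gamma:=\Lambda^{1/m}\geq2,\qquad\kappa\geq7,\qquad\eta^{2}\kappa\Gamma\geq672.
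\end{equation}
Define
\begin{equation*}
\chi:=\eta^{-\eta}\,\frac{1+\eta}{1-\eta},\qquad V:=\frac{(m+1)^{T-2}}{T\chi^{T}}.
\end{equation*}
Note that $\chi\to1$ as $\eta\to0$. Put $\beta=\kappa/7$ and $M=\eta^{2}\kappa\Gamma/336\geq2$, and choose $q=(M-1)/(M+1)$. Then $\sum_{l\in\mathbb{Z}}q^{|l|}=M$ and $\log(1/q)\leq4/M$. Consequently,
\begin{equation}\label{eq:q}
\frac{16}{\eta^{2}\Gamma}\sum_{l\in\mathbb{Z}}q^{|l|}=\frac{\beta}{3},\qquad q^{N}\geq\exp\Bigl(-\frac{1344\,N}{\eta^{2}\kappa\Lambda^{1/m}}\Bigr)\quad\text{for }N\geq0.
\end{equation}

Let $\cJ$ be a largest subset of $\{0,\ldots,m\}^{T-1}$ on which the sum of the coordinates is constant. Let $\cI$ be the set of all vectors in $\mathbb{Z}^{T-1}$ with the same sum. For $\bm{j}\in\cJ$, define
\begin{equation*}
B(\bm{j}):=\sum_{t<T}\Gamma^{m-2j_{t}}\Pi_{t}+\Pi_{T}.
\end{equation*}
The coefficients of $B(\bm{j})$ lie in $[1/\Lambda,\Lambda]$. We call $\bm{j},\hj\in\cI$ \emph{near} if $\|\bm{j}-\hj\|_{1}\leq\eta T$. Fixing the sum ensures that two distinct vectors differ in both directions. This will make the primal and the dual directions long at the same time.

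\begin{lemma}\label{lem:lattice}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every $\hj\in\cI$ is near at most $|\cJ|/V$ elements of $\cJ$.
\item For $\bm{j},\hj\in\cI$, any $\Gamma'\geq2$, and either sign, $\sum_{t<T}(\Gamma')^{\pm(\widehat{j}_{t}-j_{t})}\geq\frac12\Gamma'\|\bm{j}-\hj\|_{1}$.
\item For all $r_{1},\ldots,r_{T-1}>0$, there are $\delta>0$, $\hj\in\cI$, and numbers $\xi_{t}$ such that
\begin{equation}\label{eq:rounding}
\delta r_{t}=\Gamma^{2(\widehat{j}_{t}+\xi_{t})-m}\quad(t<T),\qquad\max_{t}\xi_{t}=-\min_{t}\xi_{t}\leq\tfrac12.
\end{equation}
Only finitely many $\hj$ occur when the $r_{t}$ range over a compact subset of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coordinate sum takes at most $(m+1)T$ values, so $|\cJ|\geq(m+1)^{T-2}/T$. The number of $\bm{d}\in\mathbb{Z}^{T-1}$ with $\|\bm{d}\|_{1}\leq\eta T$ is at most $\eta^{-\eta T}\sum_{\bm{d}}\eta^{\|\bm{d}\|_{1}}\leq\chi^{T}$.

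(ii) The positive and negative parts of $\hj-\bm{j}$ both have sum $\frac12\|\bm{j}-\hj\|_{1}$, and $(\Gamma')^{l}\geq\Gamma'l$ for all integers $l\geq1$.

(iii) Write $r_{t}=\Gamma^{2\rho_{t}-m}$, and let $\hj\in\cI$ minimize $\sum_{t}(\rho_{t}-\widehat{j}_{t})^{2}$. The numbers $\rho_{t}-\widehat{j}_{t}$ differ pairwise by at most one, since otherwise moving a unit between two coordinates would decrease the sum. Choose $\delta$ to center their range at zero. The last assertion holds because the differences $\widehat{j}_{t}-\widehat{j}_{t'}$ are then bounded and the sum is fixed.
\end{proof}

\subsection{Deterministic methods}

The next lemma assigns a scale to each stage for an arbitrary positive definite matrix. It also supplies new directions that block a query with this matrix.

\begin{lemma}[Blocking directions]\label{lem:directions}
For every symmetric positive definite $R\in\R^{d\times d}$, there are $r_{1},\ldots,r_{T}>0$ with the following property. For each subspace $\cZ$ with $2\dim\cZ+T\leq d_{0}/3$, there exist $\bm{a},\bm{h}\in\R^{d}$ such that, for all $t$,
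\begin{align*}
\bm{a},\,R^{-1}\bm{a}&\in\cZ^{\perp},&\|\bm{a}\|_{R^{-1}}&\leq1,&\|\Pi_{t}\bm{a}\|^{2}&\geq r_{t}/(4T),\\
\bm{h},\,R\bm{h}&\in\cZ^{\perp},&\|\bm{h}\|_{R}&\leq1,&\|\Pi_{t}\bm{h}\|^{2}&\geq1/(4Tr_{t}).
\end{align*}
\end{lemma}

\begin{proof}
For $D=\sum_{t}r_{t}\Pi_{t}$, we have
\begin{equation*}
\log\det(R+D)-\tfrac12\log\det D\geq d_{0}\sum_{t}\bigl(\log(\lambda_{\min}(R)+r_{t})-\tfrac12\log r_{t}\bigr).
\end{equation*}
The left-hand side is therefore coercive in $(\log r_{t})_{t}$. Choose the $r_{t}$ to minimize it, and put $\widetilde{R}=D^{-1/2}RD^{-1/2}$ and $Q=(I+\widetilde{R})^{-1}$. Stationarity gives $\operatorname{tr}(\Pi_{t}Q)=d_{0}/2$ for every $t$. The $t$-th diagonal blocks of $Q$ and of $I-Q$ thus have trace $d_{0}/2$ and eigenvalues in $[0,1]$. Each of them has at least $d_{0}/3$ eigenvalues in $[1/4,1]$.

For $t=1,\ldots,T$ in turn, choose a unit vector $\bm{g}_{t}$ in stage $t$, in the span of the corresponding eigenvectors of the block of $Q$, such that
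\begin{equation*}
D^{-1/2}Q\bm{g}_{t}\perp\cZ,\qquad RD^{-1/2}Q\bm{g}_{t}\perp\cZ,\qquad\ip{\bm{g}_{t}}{Q\bm{g}_{t'}}=0\quad(t'<t).
\end{equation*}
This is possible because there are fewer than $d_{0}/3$ linear conditions. Put $\bm{g}=\sum_{t}\bm{g}_{t}$ and $\bm{h}=2T^{-1/2}D^{-1/2}Q\bm{g}$. Since $Q\widetilde{R}Q=Q(I-Q)\preceq I/4$ and $\|\bm{g}\|^{2}=T$, we have $\|\bm{h}\|_{R}\leq1$. Moreover, $\|\Pi_{t}Q\bm{g}\|\geq\ip{\bm{g}_{t}}{Q\bm{g}}=\ip{\bm{g}_{t}}{Q\bm{g}_{t}}\geq1/4$, which gives the bound on $\Pi_{t}\bm{h}$.

The same construction, with $R$, $D$, $Q$ replaced by $R^{-1}$, $D^{-1}$, $I-Q=(I+\widetilde{R}^{-1})^{-1}$, produces $\bm{a}$.
\end{proof}

\begin{theorem}[Deterministic lower bound]\label{thm:deterministic}
Suppose that \eqref{eq:standing} holds. Let $N\leq\kappa V/(84T)$ and $d_{0}\geq27T(N+1)$. For every deterministic method that makes at most $N$ queries, there is a two-scenario instance with stage dimension $d_{0}$, satisfying Assumption \ref{assmp:A}, on which
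\begin{equation*}
\err(\widehat{\bm{z}})>\frac14\exp\Bigl(-\frac{1344\,N}{\eta^{2}\kappa\Lambda^{1/m}}\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
We may assume that exactly $N$ queries are made. We add one level for each query, with singletons $A_{k}=\{\bm{a}_{k}\}$ and $H_{k}=\{\bm{h}_{k}\}$.

\medskip\noindent
\emph{Step 1: the answers.} Start from $\cL_{0}=[\bm{e}]$. Let the $k$-th query, written in the form \eqref{eq:projection}, have the data $R_{k}$ and $\bm{v}^{k}$. Put
\begin{equation*}
\cZ_{k}=\cL_{k-1}+[\bm{h}_{1},\ldots,\bm{h}_{k-1},\bnu^{1},\ldots,\bnu^{k-1},\bm{v}^{k}],
\end{equation*}
where $\bnu^{l}$ is the normal vector of the $l$-th answer. Let $r_{t}$ be the scales of $R_{k}$ from Lemma \ref{lem:directions}, and let $\delta_{k}$, $\hj^{k}$, and $\xi_{t}^{k}$ be given for these scales by \eqref{eq:rounding}.

Apply Lemma \ref{lem:directions} to $\cZ_{k}$, and set $\bm{a}_{k}=\sqrt{\delta_{k}}\,\bm{a}$ and $\cL_{k}=\cL_{k-1}+[\bm{a}_{k},R_{k}^{-1}\bm{a}_{k}]$. Then apply the lemma to $\cZ_{k}+\cL_{k}$, and set $\bm{h}_{k}=\bm{h}/\sqrt{\delta_{k}}$. Both applications are valid, because these subspaces have dimension at most $4kT$. The subspace $\cL_{k}$ and the first $k$ levels form a configuration. We return the exact answer $\bm{y}^{k}$ for the problem of this configuration, and put $\bnu^{k}=\bm{v}^{k}-R_{k}\bm{y}^{k}$.

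Let $\widehat{\bm{z}}=(\widehat{\bm{x}},\widehat{\bm{w}})$ be the output, and put $n=N+1$. Choose two orthogonal vectors $\bm{a}_{n}$ and $\bm{h}_{n}$ in stage $T$, each of squared norm $3/\beta$, that are orthogonal to $\cL_{N}$, to $\widehat{\bm{x}}$, and to all $\bm{h}_{k}$ and $\bnu^{k}$ with $k\leq N$. The final configuration consists of $\cL=\cL_{N}+[\bm{a}_{n}]$ and all $n$ levels.

\medskip\noindent
\emph{Step 2: the answers are exact for the final problem.} Every direction added after the $k$-th answer is orthogonal to $\cL_{k}+[\bnu^{k}]$. For a query to the second scenario, we therefore have $\bm{y}^{k}\in\cL$ and $\bnu^{k}\perp\cL$, as required.

For a query to the first scenario, take a certificate for $(\bm{y}^{k},\bnu^{k})$ in the $k$-th configuration. The vector $R_{k}^{-1}\bm{a}_{k}$ lies in $\cL_{k}$ and is orthogonal to $\bm{v}^{k}$, $\bm{e}$, and $\bm{a}_{1},\ldots,\bm{a}_{k-1}$. Hence \eqref{eq:kkt-a} gives
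\begin{equation*}
\ip{\bm{a}_{k}}{\bm{x}}=\ip{\bm{a}_{k}}{\bm{y}^{k}}=\ip{R_{k}^{-1}\bm{a}_{k}}{\bm{v}^{k}-\bnu^{k}}=-\lambda\alpha_{k}\|\bm{a}_{k}\|_{R_{k}^{-1}}^{2}\geq-\delta_{k}\lambda\alpha_{k}.
\end{equation*}
Similarly, $\bm{h}_{k}\perp\bm{v}^{k}$, and $R_{k}\bm{h}_{k}$ is orthogonal to $\cL_{k}$ and to $\bm{h}_{1},\ldots,\bm{h}_{k-1}$. Thus
\begin{equation*}
\ip{\bm{h}_{k}}{\bm{w}}=\ip{\bm{h}_{k}}{\bnu^{k}}=-\ip{R_{k}\bm{h}_{k}}{\bm{y}^{k}}=-\gamma_{k}\|\bm{h}_{k}\|_{R_{k}}^{2}\geq-\gamma_{k}/\delta_{k}.
\end{equation*}
The certificate is blocked. Since $\bm{x}\in\cL_{k}$ and $\bm{w}\in\cL_{k}+[\bnu^{k}]$, Lemma \ref{lem:extension} applies to the final configuration. Answers are unique, so the method returns $\widehat{\bm{z}}$ on the final problem.

\medskip\noindent
\emph{Step 3: the hidden metric.} By Lemma \ref{lem:lattice}(i) and averaging, some $\bm{j}\in\cJ$ is near $\hj^{k}$ for at most $N/V\leq\beta/(12T)$ indices $k$. Set $B_{\star}=B(\bm{j})$ and $\omega_{k}=\min\{\|\bm{a}_{k}\|_{B_{\star}}^{2},\|\bm{h}_{k}\|_{B_{\star}^{-1}}^{2}\}$. For $k\leq N$, Lemma \ref{lem:directions} and \eqref{eq:rounding} give
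\begin{equation}\label{eq:omega}
\omega_{k}\geq\frac{1}{4T}\min_{\pm}\sum_{t<T}\Gamma^{\pm2(\widehat{j}_{t}^{k}-j_{t}+\xi_{t}^{k})}\geq\frac{\Gamma}{8T}\|\bm{j}-\hj^{k}\|_{1}.
\end{equation}
The second inequality uses $|\xi_{t}^{k}|\leq1/2$ and Lemma \ref{lem:lattice}(ii) with $\Gamma'=\Gamma^{2}$.

If $\hj^{k}$ is not near $\bm{j}$, then $\omega_{k}\geq\eta\Gamma/8\geq\eta^{2}\Gamma/16$. For every $k\leq N$, we also have $\omega_{k}\geq1/(4T)$. For $\hj^{k}\neq\bm{j}$ this follows from $\|\bm{j}-\hj^{k}\|_{1}\geq2$. For $\hj^{k}=\bm{j}$ it follows from the first inequality in \eqref{eq:omega}, because $\min_{t}\xi_{t}^{k}\leq0\leq\max_{t}\xi_{t}^{k}$. Finally, $\omega_{n}=3/\beta$. By \eqref{eq:q},
\begin{equation*}
\sum_{l=1}^{n}\frac{q^{|k-l|}}{\omega_{l}}\leq\frac{\beta}{3}+4T\cdot\frac{\beta}{12T}+\frac{\beta}{3}=\beta\quad\text{for all }k.
\end{equation*}
Proposition \ref{prop:modulus} gives $\kappa(B_{\star})\leq7\beta=\kappa$, so Assumption \ref{assmp:A} holds.

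\medskip\noindent
\emph{Step 4: the error.} By \eqref{eq:Omega}, every solution satisfies $\ip{\bm{a}_{n}}{\bm{x}}\leq-q^{N}$. Since $\dist_{B_{\star}}(0,\Omega)\leq2\sqrt{\beta}$, we obtain
\begin{equation}\label{eq:final-error}
\err(\widehat{\bm{z}})\geq\frac{q^{N}+\ip{\bm{a}_{n}}{\widehat{\bm{x}}}}{2\sqrt{\beta}\,\|\bm{a}_{n}\|_{B_{\star}}}=\frac{q^{N}+\ip{\bm{a}_{n}}{\widehat{\bm{x}}}}{2\sqrt3}.
\end{equation}
Here $\ip{\bm{a}_{n}}{\widehat{\bm{x}}}=0$, and \eqref{eq:q} completes the proof.
\end{proof}

\subsection{Randomized methods}

The preceding problem blocks only the metrics that the method tries, so a randomly chosen metric might solve it quickly. To treat randomized rules, we place the blocking directions for all metrics in every level. We then remove the directions that would block one randomly chosen candidate.

A \emph{randomized method of range $\Xi\geq1$} may use random choices, subject to two restrictions. Its matrices $R$ are stage-wise with coefficients in $[1/\Xi,\Xi]$, and its query vectors and output have Euclidean norm at most $\Xi$. An answer is \emph{admissible} if it lies within $1/\Xi$ of the exact answer. The range may be arbitrarily large, and it affects only the dimension in the following bound.

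\begin{theorem}[Randomized lower bound]\label{thm:randomized}
Suppose that \eqref{eq:standing} holds. Let $1\leq N\leq\sqrt{V}/4$ and $\Xi\geq1$, and let $d_{0}$ be even and sufficiently large in terms of these parameters. For every randomized method of range $\Xi$ that makes at most $N$ queries, there are a two-scenario instance satisfying Assumption \ref{assmp:A} and a rule for giving admissible answers such that, with probability at least $1/2$,
\begin{equation*}
\err(\widehat{\bm{z}})>\frac18\exp\Bigl(-\frac{1344\,N}{\eta^{2}\kappa\Lambda^{1/m}}\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
We draw the instance from a finite distribution that does not depend on the method. By averaging, it suffices to prove the claim for each fixed outcome of the method's random choices, with the probability taken over the instance. We again assume that exactly $N$ queries are made.

\medskip\noindent
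\emph{Step 1: the random instance.} Put $n=N+1$, and let $\cL$ be spanned by the first half of the coordinates of each stage. For $k\leq N$ and $t<T$, draw coordinate vectors $\bm{f}_{k,t}\in\cL$ and $\bm{g}_{k,t}\in\cL^{\perp}$ in stage $t$, uniformly without replacement. In stage $T$, draw one coordinate vector from $\cL\setminus\{\bm{e}\}$ and one from $\cL^{\perp}$, and multiply them by $\sqrt{3/\beta}$ to obtain $\bm{a}_{n}$ and $\bm{h}_{n}$. We refer to these as the coordinates of level $k$ and of level $n$, respectively. Independently, draw $\bm{j}$ uniformly from $\cJ$.

By Lemma \ref{lem:lattice}(iii), there is a finite set $\cI_{0}$, with $\cJ\subseteq\cI_{0}\subseteq\cI$, that contains a vector $\hj$ satisfying \eqref{eq:rounding} for every choice of $r_{t}\in[1/\Xi,\Xi]$. For $\hj\in\cI_{0}$ and $k\leq N$, put
\begin{equation*}
\bm{a}_{k}(\hj)=\frac{1}{\sqrt{T}}\sum_{t<T}\Gamma^{\widehat{j}_{t}-(m+1)/2}\bm{f}_{k,t},\qquad
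\bm{h}_{k}(\hj)=\frac{1}{\sqrt{T}}\sum_{t<T}\Gamma^{-\widehat{j}_{t}+(m-1)/2}\bm{g}_{k,t}.
\end{equation*}
Let $\bar{A}_{k}$ and $\bar{H}_{k}$ be the convex hulls of these two families. Let $A_{k}\subseteq\bar{A}_{k}$ and $H_{k}\subseteq\bar{H}_{k}$ consist of the convex combinations that give total weight at most $1/2$ to the indices $\hj$ near $\bm{j}$. These polytopes are nonempty by Lemma \ref{lem:lattice}(i), since $V>1$. Together with $A_{n}=\{\bm{a}_{n}\}$ and $H_{n}=\{\bm{h}_{n}\}$, they define the \emph{true problem}. Set $B_{\star}=B(\bm{j})$.

Let $\bm{a}\in A_{k}$, $k\leq N$, have the weights $\rho(\hj)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:lattice}(ii) give
\begin{equation*}
\|\bm{a}\|_{B_{\star}}\geq\frac1T\sum_{\hj}\rho(\hj)\sum_{t<T}\Gamma^{\widehat{j}_{t}-j_{t}-1/2}\geq\frac{\sqrt{\Gamma}}{2T}\sum_{\hj}\rho(\hj)\|\bm{j}-\hj\|_{1}\geq\frac{\eta\sqrt{\Gamma}}{4}.
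\end{equation*}
The same bound holds for $\|\bm{h}\|_{B_{\star}^{-1}}$ when $\bm{h}\in H_{k}$. By \eqref{eq:q}, condition \eqref{eq:weights} holds with $\omega_{k}=\eta^{2}\Gamma/16$ for $k\leq N$ and $\omega_{n}=3/\beta$. Thus every outcome satisfies Assumption \ref{assmp:A}, as well as \eqref{eq:final-error}.

\medskip\noindent
\emph{Step 2: a run that does not depend on $\bm{j}$.} Let the \emph{$k$-th decoy} be the problem defined by $\cL$ and the levels $(\bar{A}_{l},\bar{H}_{l})$, $l\leq k$. Run the method, giving to its $k$-th query the exact answer for the $k$-th decoy. In this run, the query vector $\bm{v}^{k}$ depends only on the coordinates of the levels before $k$. The output $\widehat{\bm{z}}=(\widehat{\bm{x}},\widehat{\bm{w}})$ depends only on the coordinates of the first $N$ levels.

Let $\widetilde{\bm{v}}^{k}$ be obtained from $\bm{v}^{k}$ by setting the coordinates of levels $k,\ldots,n$ to zero. Given the earlier levels, any fixed coordinate is among these with probability at most $n/(d_{0}/2-n)$. Hence $\mathbb{E}\|\bm{v}^{k}-\widetilde{\bm{v}}^{k}\|^{2}\leq n\Xi^{2}/(d_{0}/2-n)$, and likewise $\mathbb{E}\ip{\bm{a}_{n}}{\widehat{\bm{x}}}^{2}\leq3\Xi^{2}/(d_{0}/2-1)$. For large $d_{0}$, Markov's inequality shows that, with probability at least $3/4$,
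\begin{equation}\label{eq:event}
\|\bm{v}^{k}-\widetilde{\bm{v}}^{k}\|\leq\frac{1}{2\Xi^{2}}\quad\text{for all }k\leq N,\qquad|\ip{\bm{a}_{n}}{\widehat{\bm{x}}}|\leq\frac{q^{N}}{2}.
\end{equation}

\medskip\noindent
\emph{Step 3: the decoys agree with the true problem at $\widetilde{\bm{v}}^{k}$.} The set $C_{2}$ is the same in all these problems, so consider a query to the first scenario. Its matrix $R$ in \eqref{eq:projection} is diagonal and equals $r_{t}I$ on each stage $t<T$. Let $\delta$ and $\hj\in\cI_{0}$ satisfy \eqref{eq:rounding}. Then $\bm{a}'=\bm{a}_{k}(\hj)$ and $\bm{h}'=\bm{h}_{k}(\hj)$ satisfy
\begin{equation*}
\|\bm{a}'\|_{R^{-1}}^{2}=\frac{\delta}{T}\sum_{t<T}\Gamma^{-1-2\xi_{t}}\leq\delta,\qquad
\|\bm{h}'\|_{R}^{2}=\frac{1}{\delta T}\sum_{t<T}\Gamma^{-1+2\xi_{t}}\leq\frac1\delta.
\end{equation*}

Take a certificate for the answer of the $k$-th decoy at $\widetilde{\bm{v}}^{k}$, and read the equation $R\bm{y}+\bnu=\widetilde{\bm{v}}^{k}$ coordinate by coordinate, using \eqref{eq:kkt-a}. Both $\bm{x}$ and $\bm{w}$ vanish on the coordinates of the levels after $k$. On the coordinates of level $k$, they equal $-\lambda\alpha_{k}R^{-1}\bm{a}_{k}$ and $-\gamma_{k}R\bm{h}_{k}$. Since $\bm{a}_{k}$ maximizes $\ip{\cdot}{\bm{x}}$ over $\bar{A}_{k}$,
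\begin{equation*}
\phi_{k}(\bm{x})\geq2\ip{\bm{a}'}{\bm{x}}-\ip{\bm{a}_{k}}{\bm{x}}=\lambda\alpha_{k}\bigl(\|\bm{a}_{k}-\bm{a}'\|_{R^{-1}}^{2}-\|\bm{a}'\|_{R^{-1}}^{2}\bigr)\geq-\delta\lambda\alpha_{k}.
\end{equation*}
In the same way, $\psi_{k}(\bm{w})\geq-\gamma_{k}/\delta$. Thus the certificate is blocked.

Over all queries, these certificates contain at most $N(N+1)\leq2N^{2}$ vectors $\bm{a}_{l}\in\bar{A}_{l}$ and $\bm{h}_{l}\in\bar{H}_{l}$. We can choose these vectors, and convex weights representing them, without reference to $\bm{j}$. By Lemma \ref{lem:lattice}(i), the expected weight that one of them gives to the indices near $\bm{j}$ is at most $1/V$. It therefore lies outside $A_{l}$, or outside $H_{l}$, with probability at most $2/V$. Hence, with probability at least $1-4N^{2}/V\geq3/4$, Lemma \ref{lem:extension} applies to all the certificates. On this event, the $k$-th decoy and the true problem have the same answer at $\widetilde{\bm{v}}^{k}$ for every $k$.

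\medskip\noindent
\emph{Step 4: conclusion.} The answering rule returns the answer of the $k$-th decoy to the $k$-th query whenever it is admissible, and returns the exact answer otherwise. Suppose that \eqref{eq:event} and the event of Step~3 both occur, which has probability at least $1/2$. Since $R\succeq I/\Xi$, exact answers are $\Xi$-Lipschitz functions of $\bm{v}$. The answers of the decoy and of the true problem at $\bm{v}^{k}$ therefore differ by at most $2\Xi\|\bm{v}^{k}-\widetilde{\bm{v}}^{k}\|\leq1/\Xi$. By induction, the actual run is the run of Step~2. Now \eqref{eq:final-error} and \eqref{eq:event} give $\err(\widehat{\bm{z}})\geq q^{N}/(4\sqrt3)$, and \eqref{eq:q} completes the proof.
\end{proof}

\subsection{The price of adaptation}

We now combine the upper and lower bounds. The numerical constants have not been optimized.

\begin{corollary}\label{cor:price}
Let $\kappa\geq7$.
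\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Lambda\geq10^{6}$, $\epsilon\leq1/\Lambda$, and $\Lambda\log(1/\epsilon)\leq1.8^{T}$, then
\begin{equation*}
\mathsf{N}(T,\kappa,\Lambda,\epsilon)=\Theta\bigl(\kappa\Lambda\log(1/\epsilon)\bigr)
\end{equation*}
with absolute constants. This order is attained with the fixed metric $B=I$.

\item Let $\mu>1$ be a noninteger, and let $\log(1/\epsilon)=\mu^{T}$. There are thresholds $\Lambda_{0}(\mu)$ and $T_{0}(\mu,\Lambda)$ such that, for $\Lambda\geq\Lambda_{0}$ and $T\geq T_{0}$,
\begin{equation*}
\mathsf{N}(T,\kappa,\Lambda,\epsilon)=\Theta\bigl(\kappa\Lambda^{1/\lfloor\mu\rfloor}\log(1/\epsilon)\bigr)
\end{equation*}
with constants depending only on $\mu$. Algorithm \ref{algo:grid} with $m=\lfloor\mu\rfloor$ attains this order.

\item Let $\kappa=7$ and $\Lambda=2^{T}$, with $T$ sufficiently large. On every instance, the ordinary PHA \eqref{eq:pha} in the metric $B_{\star}$ multiplies $\err$ by at most $0.99$ at each iteration, from every starting point. To guarantee $\err\leq1/10$, a deterministic method needs more than $1.8^{T}$ rounds. To guarantee it with probability greater than $1/2$ for all admissible answers, a randomized method of any fixed range needs more than $1.3^{T}$ rounds.
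\end{enumerate}
\end{corollary}

\begin{proof}
With two scenarios, a round contains at most two queries. If \eqref{eq:standing} holds and $\epsilon\leq1/16$, then $\log(1/(4\epsilon))\geq\frac12\log(1/\epsilon)$, and Theorem \ref{thm:deterministic} gives
\begin{equation}\label{eq:lower}
\mathsf{N}(T,\kappa,\Lambda,\epsilon)\geq\kappa\min\Bigl\{\frac{\eta^{2}\Lambda^{1/m}\log(1/\epsilon)}{5376},\ \frac{(m+1)^{T-2}}{168\,T^{2}\chi^{T}}\Bigr\}.
\end{equation}

For (i), take $m=1$ and $\eta=1/100$. Then \eqref{eq:standing} holds and $2/\chi>1.86$, so the second term in \eqref{eq:lower} is at least a constant multiple of $1.8^{T}$. The upper bound is \eqref{eq:upper} with $m=1$.

For (ii), take $m=\lfloor\mu\rfloor$, choose $\eta$ such that $(m+1)/\chi>\mu$, and choose $\Lambda_{0}$ so that \eqref{eq:standing} holds. For large $T$, the first term attains the minimum in \eqref{eq:lower}. Since $m<\mu$, the bound \eqref{eq:upper} has the same order.

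The first claim in (iii) is Proposition \ref{prop:basic}(iii), as $7/\sqrt{50}<0.99$. For the other two, apply Theorems \ref{thm:deterministic} and \ref{thm:randomized} with $m=1$ and $\eta=1/100$, taking $N=2\lfloor1.8^{T}\rfloor$ and $N=2\lfloor1.3^{T}\rfloor$, respectively. Their hypotheses hold for large $T$, because $2/\chi>1.86>1.8>1.3^{2}$. Since $N/\Lambda\to0$, their lower bounds tend to $1/4$ and $1/8$.
\end{proof}

\begin{remark}[Diagonal metrics and two-operator splitting]
Our two scenarios share all decisions, so the $T$ stages may also be read as $T$ groups of first-stage variables. Suppose that $B_{\star}$ is allowed to be any diagonal matrix common to the scenarios, as with variable-specific penalties \cite{watson2011}. We may then choose the number of groups freely, and the upper bound for $m=1$ is unchanged. The conclusion of Corollary \ref{cor:price}(i) thus holds for every $\epsilon\leq1/\Lambda$, with no condition on the number of stages.

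The hard problems also have the form $0\in\cT_{1}(\bm{x})+\cT_{2}(\bm{x})$, and \eqref{eq:final-error} uses only the primal output. The lower bounds therefore apply equally to adaptive penalties in Douglas--Rachford splitting and ADMM for this inclusion.
\end{remark}

\begin{remark}[Scope]
The hard problems have many primal and dual solutions, and their dimension grows with the number of queries. The lower bounds make no claim about strongly monotone problems with few stages, such as those tested in \cite{zys2026}. They also do not apply to methods that inspect an explicit description of $C_{i}$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

Monotonicity and metric subregularity give linear convergence of variable-metric PHA, but they do not allow a good metric to be found efficiently. In the ranges of Corollary \ref{cor:price}, the optimal deterministic method is a grid search, which reduces to a fixed metric when there are many stages. A guarantee that adaptation quickly matches the best metric must therefore use further structure.

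Two questions remain open for randomized methods: whether the square root in Theorem \ref{thm:randomized} can be removed, and whether that theorem extends to exact answers and arbitrary positive definite metrics.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
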